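\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb{R}}
\newcommand{\sh}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\mc}{\mathbin{\tilde{\circ}}}
\newcommand{\wf}{\mathbin{\hat{\circ}}}
\newcommand{\fb}{\mathbin{\hat{@}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dd}{\mathcal{D}}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[A Direct Approach to Additive Static Feedback]{A Direct Approach to Chen-Fliess Series with Additive Static Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Venkatesh and Gray which determines the generating series of a Chen-Fliess series under additive static output feedback. As in the original theorem, the only assumption is that the generating series of the plant is proper or that the feedback map is polynomial. The mixed composition product is first inverted by an explicit automorphism of the shuffle algebra. A composition rule for these automorphisms then yields the existence and uniqueness of the closed-loop series, the formula for it, and the feedback group action. No contraction estimate, Hopf algebra or prior knowledge of the output feedback group is needed. The same automorphisms show that the relative degree of a single-input, single-output plant is preserved, and that the closed-loop series is locally convergent whenever the plant and the feedback map are.
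\end{abstract}

\maketitle

\section{Introduction}

Let $F_c$ be a plant given by a Chen-Fliess series \cite{Fliess81}, and let $f_d$ be a memoryless map with Taylor series $d$. It was shown by Venkatesh and Gray \cite[Theorems 5.1 and 5.2]{VG}, extending \cite{VGconf}, that if $c$ is proper or $d$ is a polynomial, then the closed-loop system $y=F_c[v+f_d(y)]$ has the generating series
\[
c\fb d=c\mc(-d\wf c)_\delta^{-1},
\]
called the \emph{Wiener-Fliess feedback product}. Neither $c$ nor $d$ has to converge. Their proof develops ultrametric contraction estimates for the product $\wf$, separately under each hypothesis. It also imports three results from the theory of dynamic feedback \cite{GDE14,GL}: the mixed composition product $\mc$ is contractive, it distributes over the shuffle product, and the series $\delta+b$ form a group under composition. The fact that feedback is a group action is computed afterwards from the formula. The later treatment of affine feedback in \cite{V24} likewise starts from a composition group and ends with the action. Local convergence of $c\fb d$ is obtained in \cite[Theorem 8.3]{VG} by combining separate convergence theorems for $\wf$, for $\mc$ and for the group inverse.

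The purpose of this paper is to prove these results without any of those ingredients, by reversing the order of the argument. A candidate $\Phi_d(c)$ for the closed-loop series is written down using iterated derivations. The Leibniz rule shows that $\Phi_{d'}\Phi_d=\Phi_{d+d'}$. The fixed point equation for the closed-loop series $e$ turns out to say exactly that $\Phi_{-d}(e)=c$, that is, that subtracting the feedback returns the plant. Its unique solution is therefore $\Phi_d(c)$. The argument rests on two short lemmas and treats both hypotheses together. The distributivity and group properties mentioned above come out as by-products. Preservation of relative degree and of local convergence is then read off from the coefficients of $\Phi_d(c)$.

The candidate itself is not new. It is Fliess's Lie derivative formula \cite{Fliess81} applied to the universal control system of Kawski and Sussmann \cite{KS}. The closest earlier work is that of Gray and Ebrahimi-Fard \cite{GE}, who compute generating series of networks in this way. Their framework is set up for locally convergent series and uses trajectories on a formal Lie group, whereas the theorem above allows divergent series and is phrased through the group inverse. A related recursion by derivations for the antipode of the feedback Hopf algebra is given in \cite{EG}. Lie derivatives are majorized to prove convergence for additive networks in \cite{GDE21}, following \cite{Sussmann,TG}. The contribution here is the route through Lemma~\ref{le:rule}, which identifies the Lie derivative formula as the inverse of mixed composition and so makes the fixed point theory unnecessary.

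The remaining sections are arranged as follows. Section~\ref{sec:prelim} collects the definitions. The two lemmas are proved in Section~\ref{sec:auto}, and the feedback theorem in Section~\ref{sec:feedback}. Local convergence is treated in Section~\ref{sec:conv}, and the final section gives the conclusions.

\section{Preliminaries}\label{sec:prelim}

Let $X=\{x_0,x_1,\ldots,x_m\}$ be a noncommuting alphabet, $X^\ast$ its set of words, and $A=\re\langle\langle X\rangle\rangle$ the space of formal series $p=\sum_{\eta\in X^\ast}(p,\eta)\eta$. Maps defined on $A$ act componentwise on vectors of series. The constant term and the left shifts are
\[
\epsilon(p)=(p,\emptyset),\qquad (\partial_ip,\eta)=(p,x_i\eta),\quad i=0,\ldots,m.
\]
A series is \emph{proper} if its constant term is zero. Its \emph{order} $\ord(p)$ is the least length of a word with nonzero coefficient, and $\ord(0)=\infty$. A sum of series is well defined when the orders of its terms tend to infinity. A linear map which does not lower order can be applied to such a sum term by term.

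The \emph{shuffle product} is given by
\begin{equation}\label{eq:shuffle}
(p\sh q,\eta)=\sum_{I\subseteq\{1,\ldots,|\eta|\}}(p,\eta_I)(q,\eta_{I^c}),
\end{equation}
where $\eta_I$ is the subword of $\eta$ in the positions $I$. It is commutative and associative with unit $1$, the map $\epsilon$ is multiplicative, and $\ord(p\sh q)\geq\ord(p)+\ord(q)$. Splitting the sum according to whether $1\in I$ shows that each $\partial_i$ is a derivation of this product.

\subsection{Composition Products}

Let $\tilde X=\{\tilde x_1,\ldots,\tilde x_\ell\}$ be a commuting alphabet. Throughout the paper, the set of plants $\Cc$ and the additive group of feedback laws $\Dd$ are given by either of the following:
\begin{enumerate}
\item[(a)] $\Cc$ is the set of proper series in $A^\ell$, and $\Dd=\re^m[[\tilde X]]$.
\item[(b)] $\Cc=A^\ell$, and $\Dd=\re^m[\tilde X]$.
\end{enumerate}
For $c\in\Cc$ and $d=\sum_\alpha(d,\alpha)\tilde x_1^{\alpha_1}\cdots\tilde x_\ell^{\alpha_\ell}\in\Dd$, the \emph{Wiener-Fliess composition product} is
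\begin{equation}\label{eq:wf}
d\wf c=\sum_\alpha(d,\alpha)\,c_1^{\sh\alpha_1}\sh\cdots\sh c_\ell^{\sh\alpha_\ell}\in A^m.
\end{equation}
In case (a) the term indexed by $\alpha$ has order at least $|\alpha|=\alpha_1+\cdots+\alpha_\ell$, and in case (b) the sum is finite. The product is linear in $d$.

For $b\in A^m$, let $b_\delta=\delta+b$, where $\delta$ is a symbol standing for the identity operator. The \emph{mixed composition product} $p\mc b_\delta$ will be abbreviated to $R_bp$. It is defined by $R_bp=\sum_\eta(p,\eta)R_b\eta$, where $R_b\emptyset=1$ and
\begin{equation}\label{eq:mixed}
R_b(x_i\eta)=x_iR_b\eta+x_0(b_i\sh R_b\eta),\qquad b_0:=0.
\end{equation}
The sum is well defined since $\ord(R_b\eta)\geq|\eta|$. Finally, for $g,h\in A^m$ set
\begin{equation}\label{eq:product}
g_\delta\circ h_\delta=(h+R_hg)_\delta.
\end{equation}
The notation $g_\delta^{-1}$ refers to a two-sided inverse for this product, whose unit is $\delta$. Its existence and uniqueness are proved below.

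\subsection{Fliess Operators and the Feedback Equation}\label{subsec:fliess}

This subsection recalls how the feedback loop becomes an equation for series. For a formal input $u\in\re^m[[t]]$, put $u_0=1$, $E_\emptyset[u]=1$ and $E_{x_i\eta}[u]=\int_0^tu_iE_\eta[u]$. The \emph{Chen-Fliess series} generated by $p$ is $F_p[u]=\sum_\eta(p,\eta)E_\eta[u]$. It is well defined because $t^{|\eta|}$ divides $E_\eta[u]$. The static map $f_d$ substitutes its argument into $d$.

Integration by parts gives the classical identity $F_{p\sh q}=F_pF_q$ \cite{Fliess81}. It implies, for $e\in\Cc$ and $d\in\Dd$, that
\begin{equation}\label{eq:dictionary}
F_{d\wf e}[v]=f_d(F_e[v]),\qquad F_{R_bp}[v]=F_p\big[v+F_b[v]\big].
\end{equation}
The first identity is immediate from \eqref{eq:wf}. For the second, \eqref{eq:mixed} gives $F_{R_b(x_i\eta)}[v]=\int_0^t(v_i+F_{b_i}[v])F_{R_b\eta}[v]$, which is the recursion defining $E_\eta[v+F_b[v]]$.

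Now consider the loop $y=F_c[v+f_d(y)]$, where $y(0)=0$ in case (a). It has at most one solution, since the coefficient of $t^n$ on the right involves only lower coefficients of $y$. By \eqref{eq:dictionary}, $y=F_e[v]$ is this solution for every $v$ if $e\in\Cc$ satisfies the \emph{feedback equation}
\begin{equation}\label{eq:loop}
e=c\mc(d\wf e)_\delta.
\end{equation}
As in \cite[Section 5]{VG}, the problem is to solve \eqref{eq:loop}.

\section{Automorphisms of the Shuffle Algebra}\label{sec:auto}

In a state space model, additive feedback adds a combination of the control vector fields to the drift. The same operation can be performed on the left shifts. For $a\in A^m$ define
\[
L^a_0p=\partial_0p+\sum_{j=1}^ma_j\sh\partial_jp,\qquad L^a_i=\partial_i,\quad i=1,\ldots,m.
\]
These are derivations of the shuffle product. Define a linear map $T_a:A\to A$ by
\begin{equation}\label{eq:T}
(T_ap,x_{i_1}\cdots x_{i_n})=\epsilon\big(L^a_{i_n}\cdots L^a_{i_1}p\big),\qquad n\geq0.
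\end{equation}
Every series $q$ satisfies $(q,x_{i_1}\cdots x_{i_n})=\epsilon(\partial_{i_n}\cdots\partial_{i_1}q)$. Hence $T_0=\id$, and $T_a$ is the \emph{unique} map $S:A\to A$ such that
\begin{equation}\label{eq:char}
\epsilon S=\epsilon,\qquad\partial_iS=SL^a_i,\quad i=0,\ldots,m.
\end{equation}
This way of characterizing a map is standard in the coinductive calculus of series \cite{Rutten}. The first lemma is the familiar fact that Taylor expansion is multiplicative; see \cite{Keigher} for the case of a single derivation.

\begin{lemma}\label{le:hom}
For every $a\in A^m$, the map $T_a$ is a homomorphism of the shuffle algebra. It maps $\Cc$ into $\Cc$, and $T_a(d\wf c)=d\wf T_ac$ for all $c\in\Cc$ and $d\in\Dd$.
\end{lemma}

\begin{proof}
Let $D(p,q)=T_a(p\sh q)-T_ap\sh T_aq$. By \eqref{eq:char} and the Leibniz rule,
\[
\epsilon D(p,q)=0,\qquad\partial_iD(p,q)=D(L^a_ip,q)+D(p,L^a_iq).
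\]
Induction on $|\eta|$ gives $(D(p,q),\eta)=0$ for all $p,q$. Also $T_a1=1$, since derivations annihilate $1$. As $T_a$ preserves constant terms, it maps $\Cc$ into $\Cc$. Each $L^a_i$ lowers order by at most one, so \eqref{eq:T} shows that $T_a$ does not lower order. It may therefore be applied to \eqref{eq:wf} term by term.
\end{proof}

The second lemma describes how these maps compose and how they are related to mixed composition.

\begin{lemma}\label{le:rule}
For all $a,h\in A^m$:
\begin{enumerate}
\item[(i)] $T_{T_ah}\,T_a=T_{a+h}$.
\item[(ii)] $T_a$ is bijective, and $T_a^{-1}=R_{-a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $g=T_ah$. By \eqref{eq:char} and Lemma~\ref{le:hom},
\[
T_aL_0^{a+h}p=T_aL_0^ap+\sum_{j=1}^mT_a(h_j\sh\partial_jp)
=\partial_0T_ap+\sum_{j=1}^mg_j\sh\partial_jT_ap.
\]
Thus $T_aL_i^{a+h}=L_i^gT_a$ for $i=0$, and for $i\geq1$ this is part of \eqref{eq:char}. Consequently,
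\[
\partial_iT_gT_a=T_gL_i^gT_a=T_gT_aL_i^{a+h}.
\]
Since $T_gT_a$ preserves constant terms, the uniqueness in \eqref{eq:char} gives $T_gT_a=T_{a+h}$.

(ii) Multiplying \eqref{eq:mixed} by $(p,x_i\eta)$ and summing yields
\[
R_{-a}p=\epsilon(p)+\sum_{i=0}^mx_iR_{-a}\partial_ip-x_0\sum_{j=1}^ma_j\sh R_{-a}\partial_jp.
\]
Applying $\epsilon$, then $\partial_1,\ldots,\partial_m$, and then $\partial_0$ shows that $\epsilon R_{-a}=\epsilon$ and $L_i^aR_{-a}=R_{-a}\partial_i$ for all $i$. So $T_aR_{-a}$ preserves constant terms and commutes with every $\partial_i$. By uniqueness again, $T_aR_{-a}=T_0=\id$. Part (i) with $h=-a$ shows that $T_a$ also has a left inverse, which proves the claim.
\end{proof}

Inverses for the product \eqref{eq:product} can now be written down.

\begin{corollary}\label{co:inverse}
Let $a\in A^m$ and $b=T_aa$. Then $R_b=T_a$, and $b_\delta$ is the unique inverse of $(-a)_\delta$.
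\end{corollary}

\begin{proof}
Lemma~\ref{le:rule} with $h=-a$ gives $T_{-b}T_a=\id$, so $T_a=T_{-b}^{-1}=R_b$. Hence $(-a)_\delta\circ b_\delta=(b-T_aa)_\delta=\delta$. On the other side, $g_\delta\circ(-a)_\delta=(T_a^{-1}g-a)_\delta$, and this equals $\delta$ exactly when $g=b$.
\end{proof}

Although they are not needed below, the algebraic facts imported in \cite{VG} follow as well. The map $R_h=T_{-h}^{-1}$ is a shuffle homomorphism. Replacing $(a,h)$ by $(-h,-R_hg)$ in Lemma~\ref{le:rule}(i) and inverting gives $R_hR_g=R_{h+R_hg}$. This makes \eqref{eq:product} associative, and hence a group law.

\section{Generating Series of the Static Feedback Connection}\label{sec:feedback}

The main result is stated next. It contains Theorems 5.1, 5.2 and 5.3 of \cite{VG}.

\begin{theorem}\label{th:main}
Let $c\in\Cc$ and $d\in\Dd$, so that either $c$ is proper and $d$ is any formal series, or $c$ is arbitrary and $d$ is a polynomial. Then the feedback equation \eqref{eq:loop} has exactly one solution in $\Cc$. This generating series of the closed-loop system has the same constant term as $c$ and is given by
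\begin{equation}\label{eq:main}
c\fb d=T_{d\wf c}\,c=c\mc(-d\wf c)_\delta^{-1}.
\end{equation}
Moreover, $c\fb0=c$ and $(c\fb d)\fb d'=c\fb(d+d')$ for all $d'\in\Dd$.
\end{theorem}

\begin{proof}
Define $\Phi_d:\Cc\to\Cc$ by $\Phi_d(c)=T_{d\wf c}\,c$. This map preserves constant terms, and $\Phi_0=\id$. Put $a=d\wf c$ and $h=d'\wf c$. Lemma~\ref{le:hom} gives $d'\wf T_ac=T_ah$, so by Lemma~\ref{le:rule}(i),
\[
\Phi_{d'}(\Phi_d(c))=T_{T_ah}T_ac=T_{a+h}c=\Phi_{d+d'}(c).
\]
In particular, $\Phi_d$ and $\Phi_{-d}$ are inverse to each other. For any $e\in\Cc$, Lemma~\ref{le:rule}(ii) now gives
\[
e=R_{d\wf e}\,c\iff T_{-d\wf e}\,e=c\iff\Phi_{-d}(e)=c\iff e=\Phi_d(c).
\]
This proves existence, uniqueness and the group action. Finally, by Corollary~\ref{co:inverse}, $T_ac=R_bc=c\mc b_\delta$ with $b_\delta=(-a)_\delta^{-1}$.
\end{proof}

Suppose now that $m=\ell=1$. A series $c$ has \emph{relative degree} $r$ if $(c,x_0^{r-1}x_1)\neq0$ and every word in its support which contains $x_1$ begins with $x_0^{r-1}$. Equivalently,
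\begin{equation}\label{eq:reldeg}
\partial_1\partial_0^kc=0\quad(0\leq k<r-1),\qquad\epsilon(\partial_1\partial_0^{r-1}c)\neq0.
\end{equation}
The following is Theorem 5.4 of \cite{VG}.

\begin{theorem}
Let $m=\ell=1$, $c\in\Cc$ and $d\in\Dd$. If $c$ has relative degree $r$, then so does $c\fb d$.
\end{theorem}

\begin{proof}
Let $a=d\wf c$. By \eqref{eq:reldeg}, $(L_0^a)^kc=\partial_0^kc$ for $k\leq r-1$. For these $k$, \eqref{eq:char} gives $\partial_1\partial_0^kT_ac=T_a\partial_1\partial_0^kc$. Since $T_a$ is linear and preserves constant terms, $T_ac$ also satisfies \eqref{eq:reldeg}.
\end{proof}

\begin{example}
Consider the pendulum $\ddot\theta+\sin\theta=u$ with $\theta(0)=0$, $\dot\theta(0)=1$, output $y=\theta$ and feedback $f_d=\sin$. In \cite{VG} the feedback formula is evaluated for this system by computer, up to a truncation error. It can be evaluated exactly from \eqref{eq:main}. Integrating the equation twice gives $c=x_0+x_0x_1-x_0^2a$, where $a=d\wf c$. With $q=1+x_1-x_0a$,
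\[
L_0^ac=q,\qquad L_1^ac=0,\qquad L_0^aq=-a+a=0,\qquad L_1^aq=1.
\]
Therefore, $c\fb d=x_0+x_0x_1$.
\end{example}

\section{Local Convergence of the Closed-Loop System}\label{sec:conv}

A series $c\in A^\ell$ is \emph{locally convergent} if $|(c_j,\eta)|\leq K_cM_c^{|\eta|}|\eta|!$ for some constants $K_c,M_c$ and all $j,\eta$. A series $d\in\Dd$ is \emph{locally convergent} if $|(d_i,\alpha)|\leq K_dM_d^{|\alpha|}$ for some constants $K_d,M_d$ and all $i,\alpha$. These conditions say, respectively, that the one-variable series
\[
\bar c(t)=\sum_{n\geq0}\ \max_{j,\,|\eta|=n}|(c_j,\eta)|\,\frac{t^n}{n!},\qquad
\bar d_i(t)=\sum_\alpha|(d_i,\alpha)|\,t^{|\alpha|}
\]
have positive radii of convergence. The same is then true of
\[
w(t)=1+\sum_{i=1}^m\bar d_i(\bar c(t)),
\]
because either $\bar c(0)=0$ or every $\bar d_i$ is a polynomial. The next theorem is \cite[Theorem 8.3]{VG} with a growth bound. Its proof is Cauchy's method of majorants; compare the finite dimensional estimate in \cite[Lemma 4.2]{Sussmann}.

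\begin{theorem}\label{th:conv}
If $c\in\Cc$ and $d\in\Dd$ are locally convergent, then so is $e=c\fb d$. Specifically, choose $K,M>0$ such that for every $n$ the coefficients of $t^n$ in $\bar c$ and in $w$ are at most $KM^n$. Then
\[
|(e_j,\eta)|\leq K(2KM)^{|\eta|}|\eta|!,\qquad\eta\in X^\ast,\quad j=1,\ldots,\ell.
\]
\end{theorem}

\begin{proof}
For $\phi=\sum_n\phi_nt^n$, write $p\ll\phi$ if $|(p,\eta)|\leq|\eta|!\,\phi_{|\eta|}$ for all $\eta$. If $p\ll\phi$ and $q\ll\psi$, then
\[
p+q\ll\phi+\psi,\qquad\partial_ip\ll\phi',\qquad p\sh q\ll\phi\psi.
\]
The last relation holds because, for $|\eta|=n$, the sum \eqref{eq:shuffle} has $\binom nk$ terms with $|I|=k$, each bounded by $k!\,\phi_k\,(n-k)!\,\psi_{n-k}$.

Since $c_j\ll\bar c$, the series $a=d\wf c$ satisfies $a_i\ll\bar d_i(\bar c)$. Hence $p\ll\phi$ implies $L_i^ap\ll w\phi'$ for $i=0,\ldots,m$. The coefficients of $w$ are bounded by those of $K(1-Mt)^{-1}$, so
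\[
p\ll\frac{C}{(1-Mt)^k}\quad\Longrightarrow\quad L_i^ap\ll\frac{kKM\,C}{(1-Mt)^{k+2}}.
\]
Start from $c_j\ll K(1-Mt)^{-1}$, apply this implication $n=|\eta|$ times, and take constant terms. By \eqref{eq:T} and \eqref{eq:main},
\[
|(e_j,\eta)|\leq K(KM)^n\cdot1\cdot3\cdots(2n-1)\leq K(2KM)^nn!.\qedhere
\]
\end{proof}

Under these hypotheses, $y=F_e[v]$ also solves the loop for integrable inputs, provided that $s=t+\sum_{i=1}^m\int_0^t|v_i|$ is small. To see this, let $|p|$ denote the series whose coefficients are the absolute values of those of $p$. Since $\sum_{|\eta|=n}E_\eta[|v|](t)=s^n/n!$, the relation $p\ll\phi$ implies $F_{|p|}[|v|](t)\leq\phi(s)$. Thus $F_{|e|}[|v|]$ is bounded for small $s$, and it is $O(s)$ in case (a). It follows that $f_{|d|}(F_{|e|}[|v|])$ is bounded, and then that
\[
F_{|c|}\big[|v|+f_{|d|}(F_{|e|}[|v|])\big](t)<\infty
\]
for small $s$. This quantity dominates the sums and integrals rearranged in deriving \eqref{eq:dictionary} with $p=c$ and $b=d\wf e$, so that derivation remains valid by Fubini's theorem.

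The factorial in Theorem~\ref{th:conv} cannot be replaced by a smaller power of it, even when $c$ has bounded coefficients. This is shown by the following example from \cite{TG,VG}.

\begin{example}
Let $c=\sum_{k\geq0}x_1^k$ and $d=\tilde x_1$. Then $a=c$, $\partial_0c=0$ and $\partial_1c=c$, so $L_0^ac^{\sh k}=k\,c^{\sh(k+1)}$. Therefore, $(c\fb d,x_0^n)=n!$ for all $n\geq0$.
\end{example}

\section{Conclusions}

The mixed composition product was inverted by an explicit automorphism of the shuffle algebra. For a proper plant or a polynomial feedback law, the composition rule for these automorphisms solved the static feedback equation and gave the formula of Venkatesh and Gray together with the group action. The resulting expression for the coefficients showed that relative degree is preserved in the single-input, single-output case, and that a locally convergent plant and feedback law produce a locally convergent closed-loop system.

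\end{document}
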